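# A Short Convergence Proof for the Generalized Proximal Method of Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rockafellar extended the proximal method of multipliers to general finite-dimensional convex problems whose Lagrangian has a saddle point. The metric may change by summable amounts, and the proximal parameters are at least 1 and have a limit, possibly infinite. He showed that the iterates converge to a solution when the subproblem errors are summable. With relative error control and metric subregularity at the limit, their distance to the solution set also converges Q-linearly, at a rate given by the modulus of subregularity.

These results are proved here from elementary convex analysis, with the same stopping criteria and the same rate. Both follow from one inequality between consecutive computed iterates, and no theory of the proximal point algorithm is invoked. Under the hypotheses of the linear convergence theorem, the iterates themselves are moreover shown to converge Q-linearly at that rate in the limiting metric, even if the solution is not unique.

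**Keywords:** *convex optimization, proximal method of multipliers, variable metrics, stopping criteria, metric subregularity, linear convergence.*

## 1 Introduction

The proximal method of multipliers (PMM) was introduced for convex programming in [12]. In [15], Rockafellar carried it over to general convex optimization, with variable metrics and several formats for inexact computation. The main result there comes in two parts, Theorem 2.2 on global convergence and Theorem 2.3 on its rate. Our purpose is to give a short, self-contained proof of both.

**Problem setting.** For a closed proper convex function $\varphi$ on $\mathbb R^n\times\mathbb R^m$, the problem is to minimize $\varphi(x,u)$ subject to $u=0$. Its Lagrangian and Lagrangian mapping are
$$
l(x,y)=\inf_u\{\varphi(x,u)-y\cdot u\},\qquad T(x,y)=\partial_x l(x,y)\times\partial_y[-l](x,y),
$$
with $T(x,y)$ empty where $l$ is infinite. The primal-dual solutions make up the set $Z=T^{-1}(0)$, *which we always assume to be nonempty*. We recall that
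$$
(v,u)\in T(x,y)\iff (v,y)\in\partial\varphi(x,u). \tag{1.1}
$$
Indeed, the right side says that $x$ minimizes $x'\mapsto l(x',y)-v\cdot x'$, with finite value, and that $u$ attains the infimum defining $l(x,y)$. The first condition is $v\in\partial_xl(x,y)$. The second is $u\in\partial_y[-l](x,y)$, because $-l(x,\cdot)$ is conjugate to $\varphi(x,\cdot)$ [10, Theorem 23.5].

The subgradient inequality and lower semicontinuity make $\partial\varphi$ monotone with closed graph. By (1.1), therefore,
$$
\operatorname{gph}T\text{ is closed, and }\ (w-w')\cdot(p-p')\ge0\ \text{ when } w\in T(p),\ w'\in T(p'). \tag{1.2}
$$

**Earlier proofs.** The proof in [15] goes through the *exact* proximal point $P_k(z^k)$ of the current iterate $z^k=(x^k,y^k)$. Maximal monotonicity provides the nonexpansive mappings $P_k$, and each stopping criterion is converted into a bound on the distance from $z^{k+1}$ to $P_k(z^k)$. Convergence is then quoted from the variable-metric theory in [14], which builds on [13].

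The most direct complete treatment of this kind that we know is by Li, Sun and Toh [7, Section 2], whose rate involves a Euclidean error-bound constant and the largest eigenvalues of the metrics. They establish a contraction for the exact point and pass it on to the computed point by a further chain of estimates. Getting the rate in terms of the modulus in the limiting metric has involved, in addition, transferring subregularity to the moving metrics [14], [6]. Another route, described in [3], uses the exact points to recast the later iterations as steps with nonsymmetric metrics.

**The simplification.** We do not compare computed steps with exact ones. Each stopping criterion says directly that the pair $(z^{k+1},\,z^k-z^{k+1})$ is close to the graph of a rescaled $T$. Monotonicity turns that into inequality (3.3) below, which controls the new distance to a solution and the length of the step at once. This makes the nonexpansive mappings, the conversion of stopping criteria and the passage back from exact points unnecessary. A scalar normalization makes the norms decrease, so no lemma on perturbed recursions is needed either. Subregularity is applied only once, in the limiting metric.

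Several ingredients are borrowed. The error-free, fixed-metric form of (3.3) is in [11, Proposition 1], and its combination with an error bound goes back to [11], [8] and [5]. The cluster-point argument is the usual one for Fejér monotone sequences; see [4] for variable metrics. Arguing from a computed point of the graph is familiar from the hybrid methods of [16] and [9], which add a correction step, and comparing steps only with solutions is also the approach of [2]. The point $p^k$ that we use for Algorithm 2 appears in the proof of [15, Theorem 3.2]. Our contribution is to reduce the whole theorem, in all its formats, to (3.3).

**Outline.** Section 2 states the algorithms and theorems, and Section 3 proves them. Section 4 is a supplement on the rate of convergence of the iterates themselves.

## 2 The algorithms and statement of the main results

We write $|\cdot|$ for the Euclidean norm. For symmetric positive-definite $G$, let $\|z\|_G=\sqrt{z\cdot Gz}$, with associated distance $\operatorname{dist}_G$. The notation $o(s_k)$ stands for a quantity of size at most $\eta_ks_k$ for large $k$, where $\eta_k\to0$; this allows $s_k=0$.

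The method depends on numbers $c_k\ge1$ with $c_k\to c_\infty\le\infty$, and on symmetric positive-definite matrices $B_k\in\mathbb R^{n\times n}$ and $C_k\in\mathbb R^{m\times m}$. Put $D_k=\operatorname{diag}(B_k,C_k^{-1})$ and $E_k=\operatorname{diag}(B_k,C_k)$. We assume throughout that
$$
\alpha_k^{-1}\|\cdot\|_{D_{k-1}}\le\|\cdot\|_{D_k}\le\alpha_k\|\cdot\|_{D_{k-1}}\quad(k\ge1),\qquad \alpha_k\ge1,\quad \prod\nolimits_k\alpha_k<\infty. \tag{2.1}
$$
The blockwise assumption [15, (2.6)] gives this with $\alpha_k=\max\{\beta_k,\gamma_k\}$.

Let $\theta_k=\prod_{j>k}\alpha_j$, so that $\theta_k\downarrow1$. By (2.1), $\theta_k\|z\|_{D_k}$ is nonincreasing in $k$ and $\theta_k^{-1}\|z\|_{D_k}$ is nondecreasing. They thus have a common limit, which is positive for $z\ne0$. By polarization, $D_k$ converges to a positive-definite matrix $D_\infty$. In the notation $\|\cdot\|_k=\theta_k\|\cdot\|_{D_k}$ and $\|\cdot\|=\|\cdot\|_{D_\infty}$, we have
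$$
\|\cdot\|\ \le\ \|\cdot\|_{k+1}\ \le\ \|\cdot\|_k\ \le\ \theta_k^2\,\|\cdot\|. \tag{2.2}
$$

The subproblems at $z^k=(x^k,y^k)$ concern the functions
$$
\begin{aligned}
\varphi^k(x,u)&=\varphi(x,u)-y^k\cdot u+\tfrac1{2c_k}\|x-x^k\|_{B_k}^2+\tfrac{c_k}2\|u\|_{C_k}^2,\\
\lambda^k(x)&=\inf\nolimits_u\varphi^k(x,u),\\
l^k(x,y)&=l(x,y)+\tfrac1{2c_k}\|x-x^k\|_{B_k}^2-\tfrac1{2c_k}\|y-y^k\|_{C_k^{-1}}^2 .
\end{aligned}
$$
Here $\varphi^k$ is as in [15, Theorem 2.2(b)]; we read the $u-u^k$ in [15, (2.9)] as a misprint for $u$. The function $\lambda^k$ is the augmented Lagrangian at $y^k$ plus the proximal term in $x$. The mapping $\partial_xl^k\times\partial_y[-l^k]$ is
$$
T^k(z)=T(z)+c_k^{-1}D_k(z-z^k). \tag{2.3}
$$
Each of the four formats in [15] has its own measure $\rho_k$ of the error in a step. A step is *exact* when $\rho_k=0$.

**Algorithm 1: augmented Lagrangian format.** Take $x^{k+1}\approx\operatorname{argmin}\lambda^k$. Let $u^{k+1}$ be the unique minimizer of $\varphi^k(x^{k+1},\cdot)$, which is minus the $y$-gradient of the augmented Lagrangian. Set
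$$
y^{k+1}=y^k-c_kC_ku^{k+1},\qquad \rho_k=c_k\operatorname{dist}_{B_k^{-1}}\big(0,\partial\lambda^k(x^{k+1})\big).
$$

**Algorithm 2: doubled minimization format.** Take $(x^{k+1},u^{k+1})\approx\operatorname{argmin}\varphi^k$, and set
$$
y^{k+1}=y^k-c_kC_ku^{k+1},\qquad \rho_k=2c_k\operatorname{dist}_{E_k^{-1}}\big(0,\partial\varphi^k(x^{k+1},u^{k+1})\big).
$$

**Algorithm 3: saddle point format.** Take an approximate saddle point $z^{k+1}$ of $l^k$, and set
$$
\rho_k=c_k\operatorname{dist}_{D_k^{-1}}\big(0,T^k(z^{k+1})\big).
$$

**Algorithm 4: basic mapping format.** Take $z^{k+1}\approx P_k(z^k)$, where $P_k(z^k)=(I+c_kD_k^{-1}T)^{-1}(z^k)$ is the zero of $T^k$, and set
$$
\rho_k=\|z^{k+1}-P_k(z^k)\|_{D_k}.
$$

The next three theorems are numbered as in [15].

**Theorem 2.1** (exact steps). *From any $z^k$, each of the four algorithms has a unique exact step, and all four give the same $z^{k+1}$.*

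**Theorem 2.2** (global convergence). *Let any of the four algorithms be run from any $z^0$ with the stopping criterion*
$$
\rho_k\le\varepsilon_k,\qquad\text{where }\ \sum\nolimits_k\varepsilon_k<\infty. \tag{2.4}
$$
*Then $z^k$ converges to a point $\bar z\in Z$.*

For Algorithms 1–3, condition (2.4) is (2.17a), (2.19a) or (2.21a) of [15]. The alternative "b" criteria there imply it, because $\|\cdot\|_{G^{-1}}\le|\cdot|/\sqrt{\operatorname{mineig}G}$.

The mapping $T$ is *metrically subregular* at $\bar z$ for $0$ if there is $a\in(0,\infty)$ such that
$$
\operatorname{dist}_{D_\infty}(p,Z)\le a\|w\|_{D_\infty^{-1}}\quad\text{for all }(p,w)\in\operatorname{gph}T\text{ in some neighborhood of }(\bar z,0). \tag{2.5}
$$
The *modulus* $a_\infty$ is the infimum of such $a$. Numbers $d_k\ge0$ converge to $0$ *Q-linearly at the rate* $r<1$ if, for every $r'>r$, one has $d_{k+1}\le r'd_k$ for all large $k$.

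**Theorem 2.3** (linear convergence). *In Theorem 2.2, suppose also that*
$$
\rho_k=o(|z^{k+1}-z^k|), \tag{2.6}
$$
*and that $T$ is metrically subregular at the limit $\bar z$ for $0$. Then $d_k=\operatorname{dist}_{D_\infty}(z^k,Z)$ converges to $0$ Q-linearly at the rate*
$$
r=\frac1{\sqrt{1+(c_\infty/a_\infty)^2}}, \tag{2.7}
$$
*where $r=0$ (superlinear convergence) if $c_\infty=\infty$ or $a_\infty=0$.*

The tightened criteria in [15, (2.24)] replace $\varepsilon_k$ in the bound (2.4) by
$$
\varepsilon_k\min\{1,\|z^{k+1}-z^k\|_{D_k}\}\quad\text{or}\quad \varepsilon_k\min\{1,|z^{k+1}-z^k|/\sqrt{\operatorname{mineig}D_k}\}.
$$
Either choice implies both (2.4) and (2.6), since $\varepsilon_k\to0$ and $D_k\to D_\infty$. Every case of the theorems in [15, Section 2] is therefore covered.

## 3 Derivation from a single inequality

Write $\Delta^k=z^k-z^{k+1}$ and $s_k=\|\Delta^k\|$. We begin by reading off what the error measures say.

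**Lemma 3.1** (a nearby point of the graph). *For a step of any of the four algorithms with $\rho_k<\infty$, there are $p^k$ and $q^k$ such that*
$$
w^k:=c_k^{-1}D_kq^k\in T(p^k),\qquad \|p^k-z^{k+1}\|_{D_k}\le\rho_k,\qquad \|q^k-\Delta^k\|_{D_k}\le\rho_k. \tag{3.1}
$$

**Proof.** The distances defining $\rho_k$ in Algorithms 1–3 are attained, since the sets are closed and nonempty.

In Algorithm 2, let $(v,e)\in\partial\varphi^k(x^{k+1},u^{k+1})$ attain the distance. Differentiating the smooth terms of $\varphi^k$ and using the update of $y$, we get
$$
\big(v+c_k^{-1}B_k(x^k-x^{k+1}),\ y^{k+1}+e\big)\in\partial\varphi\big(x^{k+1},\ c_k^{-1}C_k^{-1}(y^k-y^{k+1})\big).
$$
By (1.1), this is the inclusion in (3.1) for $p^k=z^{k+1}+(0,e)$ and $q^k=\Delta^k+(c_kB_k^{-1}v,0)$. The two errors are $\|e\|_{C_k^{-1}}$ and $c_k\|v\|_{B_k^{-1}}$. Both are at most $\rho_k$, as $c_k\ge1$.

In Algorithm 1, let $v\in\partial\lambda^k(x^{k+1})$ attain the distance. For all $(x,u)$,
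$$
\varphi^k(x,u)\ge\lambda^k(x)\ge\varphi^k(x^{k+1},u^{k+1})+v\cdot(x-x^{k+1}).
$$
So the same construction applies with $e=0$, and the errors are $0$ and $\rho_k$.

In Algorithm 3, let $g\in T^k(z^{k+1})$ attain the distance. By (2.3), we can take $p^k=z^{k+1}$ and $q^k=\Delta^k+c_kD_k^{-1}g$. In Algorithm 4, take $p^k=P_k(z^k)$ and $q^k=z^k-p^k$. □

**Proof of Theorem 2.1.** By the lemma, an exact step of Algorithm 1, 2 or 3 yields a zero of $T^k$. There is at most one zero, because $T^k$ is strongly monotone by (1.2) and (2.3). The closed, proper, strongly convex function $\varphi^k$ has a minimizer, which gives an exact step of Algorithms 1 and 2. The resulting zero of $T^k$ is an exact step of Algorithms 3 and 4. □

**The inequality.** Let $z\in Z$. From (1.2) and (3.1) we have
$$
D_kq^k\cdot(p^k-z)\ge0. \tag{3.2}
$$
This gives the middle step in the following chain. The outer steps are triangle inequalities that use (3.1) and $z^{k+1}+\Delta^k=z^k$:
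$$
\begin{aligned}
\sqrt{\|z^{k+1}-z\|_{D_k}^2+\|\Delta^k\|_{D_k}^2}
&\le\sqrt{\|p^k-z\|_{D_k}^2+\|q^k\|_{D_k}^2}+2\rho_k\\
&\le\|p^k+q^k-z\|_{D_k}+2\rho_k\\
&\le\|z^k-z\|_{D_k}+4\rho_k .
\end{aligned}
$$
Multiplying by $\theta_k$ and using (2.2), we obtain, with $K=4\theta_0$,
$$
\boxed{\ \sqrt{\|z^{k+1}-z\|_{k+1}^2+s_k^2}\ \le\ \|z^k-z\|_k+K\rho_k\quad\text{for all }z\in Z.\ } \tag{3.3}
$$
Global convergence will come from fixing $z$ in (3.3), and the rate from minimizing over $z$.

**Proof of Theorem 2.2.** For each $z\in Z$, the numbers $\|z^k-z\|_k+K\sum_{j\ge k}\rho_j$ are nonincreasing by (3.3), so $\|z^k-z\|_k$ has a finite limit. Hence $z^k$ is bounded, and (3.3) forces $s_k\to0$. Since $\rho_k\to0$ and $c_k\ge1$, it follows from (3.1) that
$$
p^k-z^k\to0,\qquad w^k\to0. \tag{3.4}
$$
Let $\bar z$ be a cluster point of $z^k$. Then $\bar z\in Z$, by (3.4) and the closedness of $\operatorname{gph}T$. Thus $\|z^k-\bar z\|_k$ has a limit. By (2.2), that limit is $0$ and $z^k\to\bar z$. □

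**Proof of Theorem 2.3.** Take the infimum over $z\in Z$ in (3.3). By (2.2), this gives $\sqrt{d_{k+1}^2+s_k^2}\le\theta_k^2d_k+K\rho_k$. The term $K\rho_k=o(s_k)$ can be absorbed into the left side, which is at least $s_k$. Hence
$$
\sqrt{d_{k+1}^2+s_k^2}\le(1+o(1))\,d_k. \tag{3.5}
$$
From (3.1), (2.6) and $D_k\to D_\infty$, we also have
$$
p^k=z^{k+1}+o(s_k),\qquad c_kw^k=D_kq^k=D_\infty\Delta^k+o(s_k). \tag{3.6}
$$
Fix $\mu>a_\infty/c_\infty$, and choose $a>a_\infty$ with $a/c_\infty<\mu$. By (3.4), the bound (2.5) applies to $(p^k,w^k)$ for large $k$. Since $\|D_\infty\Delta^k\|_{D_\infty^{-1}}=s_k$, we get for large $k$
$$
d_{k+1}\le a\|w^k\|_{D_\infty^{-1}}+o(s_k)=(a/c_k)\,s_k+o(s_k)\le\mu s_k .
$$
Substituting $s_k\ge d_{k+1}/\mu$ in (3.5) yields
$$
\sqrt{1+\mu^{-2}}\ d_{k+1}\le(1+o(1))\,d_k .
$$
Letting $\mu\downarrow a_\infty/c_\infty$ gives the rate (2.7). □

This completes the proof of the main result. The last two proofs used only (1.2) and (3.1) about $T$ and the steps. They therefore apply to Algorithm 4 for any maximal monotone $T$ having a zero, and so they also prove [15, Theorem 3.1], the result taken there from [14]. We do not address the version in [14] for mappings that are only locally monotone.

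## 4 Application to linear convergence of the iterates

When $Z$ is not a singleton, Theorem 2.3 does not assert a Q-linear rate for $z^k\to\bar z$. As noted at the end of [15, Section 2], such a rate was obtained in [13] for a fixed metric, under a supplementary condition and tighter stopping criteria, but was not extended to variable metrics. The estimates above give it with no additional hypothesis. The idea that the iterates approach $Z$ along its normal cone comes from [13]; see also [1].

**Theorem 4.1** (the same rate for the iterates). *Under the hypotheses of Theorem 2.3,*
$$
\|z^k-\bar z\|_{D_\infty}=(1+o(1))\,d_k .
$$
*Consequently, $\|z^k-\bar z\|_{D_\infty}$ converges to $0$ Q-linearly at the rate (2.7).*

**Proof.** Consider the closed convex cone
$$
N=\{h\mid D_\infty h\cdot(\bar z-z)\ge0\ \text{ for all }z\in Z\}.
$$
The function $\nu=\operatorname{dist}_{D_\infty}(\cdot,N)$ is continuous, positively homogeneous and subadditive.

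For the indices with $s_k\neq0$, divide (3.2) by $s_k$. Using (3.6) and $p^k\to\bar z$, we see that every cluster point of the unit vectors $\Delta^k/s_k$ lies in $N$. By compactness, $\nu(\Delta^k)=o(s_k)$.

Fix $r'\in(r,1)$. For large $j$ we have $s_j\le2d_j$ by (3.5), and $d_{j+1}\le r'd_j$ by Theorem 2.3. So $\sum_{j\ge k}s_j\le2d_k/(1-r')$ for large $k$. Since $z^k-\bar z=\sum_{j\ge k}\Delta^j$, it follows that
$$
\nu(z^k-\bar z)\le\sum\nolimits_{j\ge k}\nu(\Delta^j)=o(d_k).
$$
Thus $z^k=\bar z+h^k+o(d_k)$ with $h^k\in N$.

By the definition of $N$, we have $\|\bar z+h^k-z\|\ge\|h^k\|$ for all $z\in Z$, with equality at $z=\bar z$. Therefore
$$
d_k=\|h^k\|+o(d_k)=\|z^k-\bar z\|+o(d_k).
$$
This is the first assertion, and the second follows from it by Theorem 2.3. □
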